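# Ranking a set of objects: a four-point criterion for efficient preference models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which preference models allow $N$ objects to be ranked efficiently from noisy pairwise comparisons. A model is any family of acyclic preference matrices that is closed under relabeling, deleting and duplicating objects. No parametric form or further transitivity is assumed. We prove that $(\epsilon,\delta)$-PAC ranking with $O(\frac{N}{\epsilon^2}\log\frac N\delta)$ comparisons is possible if and only if one inequality holds on every four objects. We also prove a dichotomy: either $O(N\log\frac N\delta)$ comparisons suffice for every fixed $\epsilon$, or $\Omega(N^2)$ are needed for all small $\epsilon$. A forbidden $4\times4$ pattern decides which. A similar dichotomy holds for non-adaptive algorithms, where the star graph is near-linear unless every design is quadratic.

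## 1 Introduction

Rankings of products, players or search results are often inferred from comparisons of two objects at a time, made by workers whose answers are random. Every answer has a cost, so one would like to avoid examining all pairs. Whether this is possible depends on the preference model, that is, on what is assumed about the probabilities of the answers. Some models are known to allow about $N\log N$ comparisons, and others to require $N^2$. These results were obtained one model at a time. Here we locate the boundary for all models at once, for both adaptive and non-adaptive algorithms.

### 1.1 System model

The objects are $1,\dots,N$. A worker who compares $i$ and $j$ prefers $i$ with probability $p_{i,j}=1-p_{j,i}$, independently of all other answers. We call
$$t(i,j)=p_{i,j}-\tfrac12$$
the *margin* of $i$ over $j$, and set $t(i,i)=0$.

An *$\epsilon$-ranking* is a linear order that places $i$ above $j$ whenever $t(i,j)>\epsilon$. A *true ranking* is a $0$-ranking. The matrix $\mathbf T=\{t(i,j)\}$ is an *instance* if it has a true ranking. This acyclicity is unavoidable, because otherwise no $\epsilon$-ranking exists for small $\epsilon$.

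**Definition 1.1.** A *preference model* is a set $\mathcal M$ of instances with the following property. If $\mathbf T\in\mathcal M$ has size $N$ and $\sigma:\{1,\dots,N'\}\to\{1,\dots,N\}$ is any map, then $\{t(\sigma(i),\sigma(j))\}\in\mathcal M$.

Thus objects may be relabeled, deleted and duplicated. The definition covers two familiar kinds of model.

- Acyclic models in which $p_{i,j}$ is a function of parameters attached to $i$ and $j$. These include the linear models $p_{i,j}=F(q_i-q_j)$ with qualities $q_i\in\mathcal Q$, such as the Thurstone and Bradley–Terry–Luce (BTL) models.
- Non-parametric models defined by conditions on the triples $i\succ j\succ k$ of a true ranking. Strong stochastic transitivity (SST) requires $t(i,k)\ge\max\{t(i,j),t(j,k)\}$. Moderate stochastic transitivity (MST) replaces the maximum by the minimum. The stochastic triangle inequality (STI) requires $t(i,k)\le t(i,j)+t(j,k)$.

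An algorithm is *$(\epsilon,\delta)$-PAC* if, on every instance of $\mathcal M$ of size $N$, it returns an $\epsilon$-ranking with probability at least $1-\delta$. It may be randomized and may depend on $\mathcal M$. It is *non-adaptive* if it chooses all its comparisons before seeing any answer.

Let $C(N,\epsilon,\delta)$ be the least worst-case number of comparisons of an $(\epsilon,\delta)$-PAC algorithm. Let $C_1(N,\epsilon,\delta)$ be the same quantity for non-adaptive algorithms. Adopting the benchmark of [1], we call $\mathcal M$ *order-optimal* if, for some constant $C_0$,
$$C(N,\epsilon,\delta)\le C_0\,\frac N{\epsilon^2}\log\frac N\delta\qquad\text{for all }N,\epsilon,\delta. \tag{1}$$

### 1.2 Paper contribution and related work

Feige et al. [2] showed that noisy sorting takes $\Theta(N\log\frac N\delta)$ comparisons when the noise level is fixed. Szörényi et al. [3] obtained a PAC algorithm for the BTL model with one extra logarithm. Falahatgar et al. [4], [6] reached the rate (1) under SST and STI together, for $\delta\ge1/N$. They also showed that relaxing either assumption can raise the cost to $\Omega(N^2)$ [5], [6].

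Our starting point is the work of Christoforou, Nordio, Tarable and Leonardi [1]. They attain the rate (1) non-adaptively in linear models with compact $\mathcal Q$ and with $F'$ bounded away from zero. Their tolerance refers to qualities, which in that setting are comparable to margins. They note that their models may violate STI, and that a star graph is enough. So SST with STI is not the true boundary of efficient ranking, and adaptivity is only sometimes needed. We settle both points.

1. **Order-optimality** (Proposition 4.3). A model satisfies (1) if and only if it satisfies the four-point inequality (3) below. No criterion based only on the triples of a model can do this (Example 4.4).
2. **Adaptive dichotomy** (Proposition 4.2). Either $O(N\log\frac N\delta)$ comparisons suffice for each $\epsilon$, or $\Omega(N^2)$ are needed for all small $\epsilon$. The second case occurs exactly when the closure of the model contains the pattern (4).
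3. **Non-adaptive dichotomy** (Proposition 4.5). Either the star graph succeeds with $O(N\log\frac N\delta)$ comparisons for each $\epsilon$, or every non-adaptive design needs $\Omega(N^2)$ for small $\epsilon$ and $\delta$. We give an exact criterion here as well.

To our knowledge, no necessary and sufficient condition of this kind was known. The exact-ranking algorithms of [7], [8] do not require SST, but their bounds involve inverse margins and can diverge in the presence of near-ties. Heckel et al. [9] allow general matrices but rank by Borda score, which is a different target. Recent work on general comparison graphs [10], [11] and on log-concave random utilities [12] stays within particular models.

Several of our tools have earlier sources. A pair hidden among ties underlies the lower bound of [5]. Pivots with noisy binary search appear in [4], [6], and our search routine adapts the multiplicative-weights method of [13]. Inferring a constant fraction of the unknown answers from a small random sample is an idea of Kane et al. [14]. We combine it with reweighting as in boosting [15]. The random construction in Appendix E is in the spirit of Katz [17].

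The new step is to derive such inference from the absence of a single four-object pattern, by means of Ramsey's theorem. The same argument limits how groups of tied objects can interleave.

Section 2 introduces the criterion and the lower bounds. Section 3 describes the algorithm, and Section 4 gives the classification and examples. Section 5 concludes. Proofs are in the appendices.

### 1.3 Notation

Throughout, $N\ge2$, $0<\epsilon<\frac12$ and $0<\delta\le\frac14$. For each instance we fix a true ranking, and write $i\succ j$ if $i$ is above $j$ in it. Estimates carry a hat. Constants in $O_\epsilon(\cdot)$ may depend on $\epsilon$ and on the model.

The closure $\overline{\mathcal M}$ consists of all entrywise limits of instances of $\mathcal M$. It is a model with the same complexities as $\mathcal M$ (Lemma A.1).

## 2 Lower bounds from a hidden pair

For objects $u,a,v,b$, not necessarily distinct, define the *defect*
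$$\Delta(u,a;v,b)=\max\big\{|t(a,u)|,\ |t(b,v)|,\ |t(a,v)-t(u,v)|,\ |t(u,b)-t(u,v)|\big\}. \tag{2}$$
A small defect means that, in comparisons against $u$ and $v$, object $a$ behaves like $u$ and object $b$ behaves like $v$. Note that $\Delta(u,a;v,b)=\Delta(v,b;u,a)$.

**Definition 2.1.** A model satisfies the *four-point inequality* if there is a constant $\Lambda$ such that, in all its instances,
$$t(u,v)\ge0\quad\Longrightarrow\quad t(b,a)\le\Lambda\,\Delta(u,a;v,b). \tag{3}$$
It satisfies the weaker *four-point condition* if for every $\epsilon>0$ there is $\eta>0$ such that $t(u,v)\ge0$ and $\Delta(u,a;v,b)\le\eta$ imply $t(b,a)\le\epsilon$.

The extreme violation has zero defect. With rows and columns in the order $u,a,v,b$, it is
$$\mathbf Z(c,d)=\begin{bmatrix}0&0&c&c\\0&0&c&-d\\-c&-c&0&0\\-c&d&0&0\end{bmatrix},\qquad c\ge0,\quad d>0. \tag{4}$$
If $a$ and $b$ are placed among many copies of $u$ and $v$, only their direct comparison reveals them.

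**Proposition 2.1.** Let $u,a,v,b$ be objects of an instance of $\overline{\mathcal M}$, with defect $\eta$. Suppose that $t(b,a)>\epsilon$, and that either $t(u,v)>\epsilon$ or $u=v$. Write $C=C(N,\epsilon,\delta)$.

- (i) If $\eta=0$, then $C\ge\frac14\lfloor N^2/4\rfloor$.
- (ii) If $\eta\le\frac18$, $t(u,v)\le\frac18$, $N$ is even and $C\le N^2/32$, then $16\,\delta\ge\exp(-192\,\eta^2C/N)$.

We also record a standard type of bound (compare [2]). It shows that the rate $N\log\frac N\delta$ cannot be improved once some unequal pair is noisy.

**Proposition 2.2.** If an instance of $\mathcal M$ has a margin $\tau\in(\epsilon,\frac12)$, then $C(N,\epsilon,\delta)\ge c_\tau N\log\frac N\delta$ for $N\ge128$, where $c_\tau>0$ depends only on $\tau$.

Both propositions are proved in Appendix A.

## 3 Ranking by pivots and inference

The algorithm knows the model only through a *scale*. This is a positive sequence $(\epsilon_k)_{k\in\mathbb Z}$ with $\epsilon_0\le\epsilon$ and $\epsilon_{k+1}\le\epsilon_k/2$, such that for all $k$
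$$t(u,v)\ge0\ \text{ and }\ \Delta(u,a;v,b)\le\epsilon_{k+1}\quad\Longrightarrow\quad t(b,a)\le\epsilon_k, \tag{5}$$
and such that
$$K=\sup_{k\le8}\big\lceil 8\,\epsilon_{k-4}/\epsilon_{k+3}\big\rceil<\infty .$$

Under the four-point condition a scale exists. Start with $\dots,2,1,\frac12$, continue downward using the condition, and shift the indices so that $\epsilon_0\le\epsilon$. Under the four-point inequality we may assume $\Lambda\ge2$ and take
$$\epsilon_k=\epsilon\,\Lambda^{-k},\qquad K=\lceil8\Lambda^7\rceil. \tag{6}$$

Set $R=3\cdot K!$ and $\delta'=\delta/(100RN)$. Objects $x,y$ are *$k$-close* if $|t(x,y)|\le\epsilon_k$. To *measure* a margin within $\gamma$ is to estimate it to that accuracy with failure probability at most $\delta'$. By Hoeffding's inequality this takes $O(\gamma^{-2}\log\frac1{\delta'})$ comparisons.

### 3.1 Building a chain of pivots

The algorithm maintains a list of pivots $s_1\prec\dots\prec s_m$, initially empty, in which consecutive pivots are not $13$-close. We add fictitious pivots $s_0$ and $s_{m+1}$, with $t(x,s_0)=t(s_{m+1},x)=\frac12$ for all $x$.

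A non-pivot $x$ lies in *gap* $g(x)$, defined by $s_{g(x)}\prec x\prec s_{g(x)+1}$. The routine Locate (Lemma B.3) returns an index $h(x)$ with $|h(x)-g(x)|\le1$.

**Step 1.** Make $12R$ passes. In each pass, process every current non-pivot $x$ in turn:

- Compute $h=h(x)$. Measure $t(x,s_i)$ within $\epsilon_{12}/4$ for the valid indices $h-1\le i\le h+2$.
- If $\hat t(x,s_i)$ and $\hat t(s_{i+1},x)$ both exceed $3\epsilon_{12}/4$ for some gap $i\in\{h-1,h,h+1\}$, insert $x$ between $s_i$ and $s_{i+1}$.

Repeated passes are used because closeness says little about position. An object can be tied with a pivot even though many other objects lie between them. After one of those is inserted, the object may become insertable itself.

### 3.2 Forming clusters

**Step 2.** Run Locate once more on every non-pivot, and set $h(s_i)=i$. The objects with the same value of $h$ form a *group*.

Split each group into *clusters* by repeating the following operation. Choose an unassigned object $x$ as a center, and measure $t(z,x)$ within $\epsilon_7/4$ for every unassigned $z$ in the group. Assign $z$ to $x$ if $|\hat t(z,x)|\le3\epsilon_7/4$. If a group needs more than seven clusters, stop with an arbitrary output.

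**Step 3.** Consider every two clusters whose group indices differ by at most $2$. Measure the margin between their centers within $\epsilon_2/4$. If $|\hat t|\le3\epsilon_2/4$, skip the pair. Otherwise let $k$ be the least index with $\epsilon_k<|\hat t|-\epsilon_2/4$, and call Resolve on the two clusters with parameter $k$.

**Step 4.** Draw an arc $x\to y$ if $h(x)\ge h(y)+3$, or if Resolve declared $t(x,y)>0$. Output an order that places $x$ above $y$ for every arc $x\to y$, or an arbitrary order if there is none.

### 3.3 Resolving two clusters

Resolve determines the signs of all $|\mathcal A||\mathcal B|$ margins between clusters $\mathcal A$ and $\mathcal B$, while examining only a few rows and columns. Let $\eta=\epsilon_{k+3}$ and $\kappa=R^{-3}$. Each pair $(a,b)\in\mathcal A\times\mathcal B$ collects votes, and $n(a,b)$ is the number it has received so far.

The routine repeats the following phase $L=\lceil32\kappa^{-1}\log(2N^2/\delta')\rceil$ times.

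1. Let $\mu$ be the distribution on $\mathcal A\times\mathcal B$ proportional to $2^{-n(a,b)}$. Draw $u\in\mathcal A$ and $v\in\mathcal B$ independently from its two marginals.
2. With fresh comparisons, estimate $t(a,v)$ for all $a\in\mathcal A$ and $t(u,b)$ for all $b\in\mathcal B$. Use $O(\eta^{-2}\log R)$ comparisons for each, so that its error exceeds $\eta/8$ with probability at most $\kappa/300$.
3. If $\hat t(a,v)$ and $\hat t(u,b)$ are both within $\eta/2$ of $\hat t(u,v)$, give $(a,b)$ one vote for the sign of $\hat t(u,v)$.

Each pair is then assigned the sign with the majority of its votes.

## 4 Asymptotic analysis and classification of preference models

We first state the guarantee of the algorithm, which concerns a single instance.

**Proposition 4.1.** On every instance satisfying (5), the algorithm returns an $\epsilon$-ranking with probability at least $1-\delta$. It always makes
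$$O\Big(\frac{R^4}{\epsilon_{14}^2}\,N\log\frac N\delta\Big)$$
comparisons, where the implied constant is absolute.

See Appendix B for the proof. For a fixed scale, the running time is polynomial in $N$ and $\log\frac1\delta$. Combining the algorithm with Section 2 gives our two main results.

**Proposition 4.2 (Adaptive dichotomy).** For every preference model $\mathcal M$, the following are equivalent:

- (a) $\mathcal M$ satisfies the four-point condition;
- (b) $\overline{\mathcal M}$ contains no matrix $\mathbf Z(c,d)$ with $c\ge0$ and $d>0$;
- (c) $C(N,\epsilon,\delta)=O_\epsilon(N\log\frac N\delta)$ for every $\epsilon$.

If they fail, then $C(N,\epsilon,\delta)\ge\frac14\lfloor N^2/4\rfloor$ for all sufficiently small $\epsilon$ and all $N,\delta$.

**Proposition 4.3 (Order-optimality).** A preference model is order-optimal if and only if it satisfies the four-point inequality.

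These are proved in Appendices C and D. By (6), we can take $C_0=\exp(O(\Lambda^7\log\Lambda))$ in (1). We have not optimized this constant, but no algorithm can make it polynomial in $\Lambda$.

**Proposition 4.4.** There is $c>0$ such that, for every large integer $k$, some model satisfies (3) with $\Lambda=2k+2$ and has $C(N,\frac18,\frac14)\ge e^{ck}N\log N$ for some $N$.

The construction is in Appendix E.

**Remark 4.1.** Proposition 4.2 implies that modest savings improve automatically. Suppose that for each $\epsilon$ there is even one $N$ at which fewer than $\frac14\lfloor N^2/4\rfloor$ comparisons suffice. Then $O_\epsilon(N\log\frac N\delta)$ suffice for all $N$ and $\delta$.

### 4.1 Non-adaptive algorithms

A *star algorithm* is a non-adaptive algorithm all of whose comparisons involve object $N$. At best it learns the last column of $\mathbf T$.

**Definition 4.1.** A model satisfies the *column condition* if, for every $N$ and every $\mathbf y\in\mathbb R^N$, the instances of $\overline{\mathcal M}$ with last column $\mathbf y$ have a common true ranking.

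**Proposition 4.5 (Non-adaptive dichotomy).** Let $\mathcal M$ be any preference model.

- (i) If the column condition holds, then for every $\epsilon$ some star algorithm is $(\epsilon,\delta)$-PAC with $O_\epsilon(N\log\frac N\delta)$ comparisons.
- (ii) If it fails, there is $c>0$ such that $C_1(N,\epsilon,\delta)\ge cN^2$ for all sufficiently small $\epsilon,\delta$ and all large $N$.
- (iii) If $C_1$ satisfies the bound (1), then some star algorithm is $(\epsilon,\delta)$-PAC with $O(\frac N{\epsilon^2}\log\frac N{\epsilon\delta})$ comparisons. This is the rate (1) whenever $N\ge1/\epsilon$.

See Appendix F for the proof. Unlike the algorithm of Section 3, the decoding rule here may depend on the whole model.

### 4.2 Considerations on model structure

Since $C\le C_1$, the column condition implies the four-point condition. Every model therefore belongs to exactly one of three classes.

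| Class | Criterion | Adaptive | Non-adaptive |
|---|---|---|---|
| I | column condition | $O_\epsilon(N\log\frac N\delta)$ | $O_\epsilon(N\log\frac N\delta)$ |
| II | four-point condition only | $O_\epsilon(N\log\frac N\delta)$ | $\Omega(N^2)$ |
| III | neither | $\Omega(N^2)$ | $\Omega(N^2)$ |

The quadratic entries refer to small $\epsilon$ and $\delta$. They are tight up to a logarithm, since one can estimate every margin within $\epsilon/2$. The other entries are tight whenever Proposition 2.2 applies.

In the examples we use one observation repeatedly. The column condition fails if two objects with a nonzero mutual margin have equal margins against a third. Indeed, exchanging the two preserves the column and reverses their order.

**Example 4.1 (Linear models).** Let $F$ be continuous and non-decreasing, with $F(-x)=1-F(x)$. Let $\mathcal Q$ be $[0,B]$ or $\mathbb R$, and suppose that not all margins vanish. There are three cases.

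- If $\mathcal Q=[0,B]$ and $F$ is strictly increasing on $[-B,B]$, the model is in class I. It is closed, and sorting any column gives a true ranking. This includes the setting of [1] on an interval.
- Suppose that $F(x)>\frac12$ for all $x>0$, but that either $\mathcal Q=\mathbb R$ or $F$ is constant on a subinterval of $[0,B]$. Then the model is in class II. A small defect forces $|q_a-q_u|$ and $|q_b-q_v|$ to be small, which gives the four-point condition. A flat piece of $F$, or a pivot tending to infinity, violates the column condition.
- If $F=\frac12$ near zero, the model is in class III. Choose $q_b-q_a$ just beyond the flat piece, and put $u=v$ at the midpoint. This gives $\mathbf Z(0,d)$.

**Example 4.2 (Thurstone model with unequal variances).** Let
$$p_{i,j}=\Phi\Big((q_i-q_j)\big/\sqrt{\sigma_i^2+\sigma_j^2}\Big),$$
where $\Phi$ is the Gaussian distribution function. The unknown parameters are $q_i\in[0,1]$ and $\sigma_i\in[\sigma_-,\sigma_+]$, with $0<\sigma_-<\sigma_+<\infty$.

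The ratio $t(i,j)/(q_i-q_j)$ lies between two positive constants $c_1\le c_2$. If $t(u,v)\ge0$, then $q_b-q_a\le|q_b-q_v|+|q_u-q_a|$. Hence (3) holds with $\Lambda=2c_2/c_1$, and the model is order-optimal.

However, a better but noisier object can have the same margin against a pivot as a worse one. So an arbitrarily small spread of variances moves the Thurstone model from class I to class II. If the variances are unbounded, letting $\sigma_u\to\infty$ gives $\mathbf Z(0,d)$, and the model is in class III.

**Example 4.3 (Transitive models).** Taking $u=v$ in (3) gives a relaxed triangle inequality on all triples:
$$|t(a,b)|\le\lambda\max\{|t(a,u)|,|t(b,u)|\}. \tag{7}$$
Under MST, inequality (7) with $\lambda\ge1$ conversely implies (3) with $\Lambda=\lambda^2$.

To see this, suppose that $d=t(b,a)>\lambda^2\Delta(u,a;v,b)$. By (7), $|t(b,u)|\ge d/\lambda$. If $t(u,b)$ were positive, MST would give $t(u,a)\ge d/\lambda$, which exceeds the defect. Thus $t(b,u)\ge d/\lambda$. In the same way $|t(u,v)|\ge d/\lambda^2$, and $t(u,v)>0$ would give $t(b,v)\ge d/\lambda^2$. Therefore $t(u,v)<0$.

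So an MST model is order-optimal if and only if it satisfies (7) for some $\lambda$. SST and STI together give (7) with $\lambda=2$.

**Example 4.4 (Triples do not suffice).** Let the qualities be $0,1,2,3$. Objects of equal parity are tied, and otherwise $p_{i,j}=F(q_i-q_j)$, with $F(1)>\frac12$. This model violates MST.

If $F(3)>F(1)$, the pattern (4) does not occur. Since there are finitely many margins, (3) holds and the model is order-optimal. If $F(3)=F(1)$, the objects $(u,a,v,b)=(3,1,0,2)$ form the pattern, and the cost is quadratic.

In the latter case, consider the submodel of instances that use at most three distinct qualities. It has exactly the same triples as the full model. Yet it avoids (4), and is order-optimal.

## 5 Conclusions

Efficient PAC ranking is decided by four objects at a time. The only obstacle to near-linear complexity is a pair that can hide among copies of one or two other objects. A linear bound on how well such a pair can hide is equivalent to the rate $\frac N{\epsilon^2}\log\frac N\delta$. Adaptivity can be dispensed with, at near-linear cost, exactly when one column determines a ranking.

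Our dichotomies concern all tolerances together, and do not classify the complexity at a single fixed $\epsilon$. We also leave open the classification for a bounded number of adaptive stages, and the best dependence on $\Lambda$.

## Appendix A: Proof of Propositions 2.1 and 2.2

**Lemma A.1.** $\overline{\mathcal M}$ is a preference model. An algorithm with a bounded number of comparisons that is $(\epsilon,\delta)$-PAC on $\mathcal M$ is also $(\epsilon,\delta)$-PAC on $\overline{\mathcal M}$.

*Proof.* Let $\mathbf T_m\to\mathbf T$ with $\mathbf T_m\in\mathcal M$. Infinitely many $\mathbf T_m$ share a true ranking, which is then a true ranking of $\mathbf T$. The operation in Definition 1.1 is continuous, so $\overline{\mathcal M}$ is a model.

For large $m$, every $\epsilon$-ranking of $\mathbf T_m$ is an $\epsilon$-ranking of $\mathbf T$, because the inequality $t(i,j)>\epsilon$ is strict. The probability of each output is a polynomial in the margins, so the guarantee passes to the limit. ∎

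**Proof of Proposition 2.1.** Fix a PAC algorithm with at most $C$ comparisons. Split the objects into sets $\mathcal U,\mathcal W$ whose sizes differ by at most one. Let $\mathbf T_0$ consist of copies of $u$ on $\mathcal U$ and copies of $v$ on $\mathcal W$. For $(i,j)\in\mathcal U\times\mathcal W$, obtain $\mathbf T_{ij}$ by replacing $i$ with $a$ and $j$ with $b$. Write $\mathbb P_0$ and $\mathbb P_{ij}$ for the corresponding laws. Placing $i$ above $j$ is an error under $\mathbf T_{ij}$.

Let $(i,j)$ be uniform on $\mathcal U\times\mathcal W$ and independent of the run. Under $\mathbb P_0$, the output places $i$ above $j$ with probability at least $\frac12$. If $t(u,v)>\epsilon$, this follows from the PAC guarantee. If $u=v$, then $\mathbf T_0=\mathbf 0$, and it holds after exchanging the names of $\mathcal U$ and $\mathcal W$ if necessary. Moreover, $i$ and $j$ are compared with each other with probability at most $C/\lfloor N^2/4\rfloor$.

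(i) If $\eta=0$, then $\mathbf T_{ij}$ differs from $\mathbf T_0$ only on the pair $\{i,j\}$. The event that this pair is never compared and $i$ is placed above $j$ has the same probability under both laws. That probability is at most $\delta$. Averaging gives $\frac12\le\delta+C/\lfloor N^2/4\rfloor$, which proves (i).

(ii) Let $E_{ij}$ be the event that $i$ is placed above $j$, the pair is never compared, and at most $32C/N$ comparisons involve $i$ or $j$. For a uniform pair, the mean number of such comparisons is at most $4C/N$. By Markov's inequality, some pair has
$$\mathbb P_0(E_{ij})\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14 .$$

Fix this pair. Let $\Gamma$ be the product of the likelihood ratios of $\mathbb P_{ij}$ to $\mathbb P_0$ over the first $\lfloor32C/N\rfloor$ comparisons involving exactly one of $i,j$, or over all of them if there are fewer. On $E_{ij}$, this is the likelihood ratio of the entire run.

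For each such comparison, the success probabilities $p_0$ under $\mathbb P_0$ and $p_1$ under $\mathbb P_{ij}$ lie in $[\frac14,\frac34]$ and differ by at most $\eta$. The corresponding factor of $1/\Gamma$ has conditional $\mathbb P_0$-mean
$$1+\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le e^{6\eta^2}.$$
Hence $\mathbb E_0[1/\Gamma]\le e^{192\eta^2C/N}$. By the Cauchy–Schwarz inequality,
$$\tfrac1{16}\le\mathbb P_0(E_{ij})^2\le\mathbb E_0[\Gamma\,\mathbf 1_{E_{ij}}]\;\mathbb E_0[1/\Gamma]\le\delta\,e^{192\eta^2C/N}.\qquad∎$$

**Proof of Proposition 2.2.** Let $t(a,b)=\tau$. Make a uniformly random set $S$ of $\lfloor N/2\rfloor$ objects copies of $a$, and make the others copies of $b$. A correct output lists $S$ first. Every answer has probability at least $\rho=\frac12-\tau$.

Fix the internal randomness and a sequence of answers, and let $\hat S$ be the set listed first. Fewer than $N/4$ objects take part in more than $8C/N$ comparisons. So at least $N/8$ of the other objects lie in $\hat S$, and at least $N/8$ lie outside it. Exchanging one of each gives a different set, under which the answers have likelihood at least $\rho^{16C/N}$ times their likelihood under $\hat S$.

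Summing over answers and averaging over the internal randomness,
$$\delta\ge\mathbb P(\text{error})\ge(N/8)^2\rho^{16C/N}\,\mathbb P(\text{success})\ge\frac{N^2}{128}\,\rho^{16C/N}.$$
For $N\ge128$ this gives the claim with $c_\tau=1/(16\log\frac1\rho)$. ∎

## Appendix B: Proof of Proposition 4.1

Fix an instance satisfying (5). We use the classical bound of [16]: every coloring of the edges of the complete graph on $R=3\cdot K!$ vertices with $K$ colors has a monochromatic triangle.

**Lemma B.1.**

- (i) Two objects that are $(k+1)$-close to the same object are $k$-close.
- (ii) If consecutive objects in the sequence $a,a',b',b$ are $(k+2)$-close, then $a$ and $b$ are $k$-close.

*Proof.* For (i), take $u=v$ in (5), and then exchange $a$ and $b$. For (ii), part (i) shows that $a$ is $(k+1)$-close to $b'$. So is $b$, and (i) applies again. ∎

Say that two sets $(\mathcal A,\mathcal B)$ form a *pair of level $k$* if there are objects $x,y$ such that:

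- $x$ and $y$ are $(k-2)$-close but not $k$-close;
- every member of $\mathcal A$ is $(k+4)$-close to $x$, and every member of $\mathcal B$ is $(k+4)$-close to $y$.

The next lemma is the core of the proof.

**Lemma B.2.** Let $(\mathcal A,\mathcal B)$ be a pair of level $k\le8$, and put $\eta=\epsilon_{k+3}$.

- (i) For all $a\in\mathcal A$ and $b\in\mathcal B$, we have $\epsilon_{k+2}<|t(a,b)|\le\epsilon_{k-4}$. In particular, $\mathcal A$ and $\mathcal B$ are disjoint.
- (ii) Let $u,a\in\mathcal A$ and $v,b\in\mathcal B$. If $t(a,v)$ and $t(u,b)$ are within $\eta$ of $t(u,v)$, then $t(a,b)$ and $t(u,v)$ have the same sign.
- (iii) For any $(a_1,b_1),\dots,(a_R,b_R)\in\mathcal A\times\mathcal B$, there are $i<j<l$ such that $t(a_j,b_l)$ and $t(a_i,b_j)$ are within $\eta/4$ of $t(a_i,b_l)$.
- (iv) No sequence of $2R$ objects that is monotone in the true ranking alternates between $\mathcal A$ and $\mathcal B$.

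*Proof.* (i) If $a,b$ were $(k+2)$-close, Lemma B.1(ii) applied to $x,a,b,y$ would make $x,y$ $k$-close. The same lemma applied to $a,x,y,b$ gives the upper bound.

(ii) By Lemma B.1(i), $u,a$ are $(k+3)$-close, and so are $v,b$. Thus the defect is at most $\epsilon_{k+3}$. If $t(u,v)>0$, then (5) gives $t(a,b)\ge-\epsilon_{k+2}$, and (i) forces $t(a,b)>0$. The negative case follows from the symmetry of the defect.

(iii) Divide $[-\epsilon_{k-4},\epsilon_{k-4}]$ into $K$ equal intervals. Each has length at most $\eta/4$. Color the edge $\{i,j\}$, for $i<j$, by the interval containing $t(a_i,b_j)$. A monochromatic triangle gives the required indices.

(iv) By symmetry we may write such a sequence as
$$b_1\succ a_1\succ b_2\succ a_2\succ\dots\succ b_R\succ a_R.$$
Take $i<j<l$ from (iii), and apply (ii) with $u=a_i$, $v=b_l$, $a=a_j$ and $b=b_j$. Then $t(a_j,b_j)$ and $t(a_i,b_l)$ have the same nonzero sign. This contradicts $b_j\succ a_j$ and $a_i\succ b_l$. ∎

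**Lemma B.3 (Locate).** Suppose that the pivots are correctly ordered and that consecutive pivots are not $13$-close. For a non-pivot $x$, one can find $h$ with $|h-g(x)|\le1$, with failure probability at most $\delta'$, using $O(\epsilon_{14}^{-2}\log\frac N{\delta'})$ comparisons.

*Proof.* Write $g=g(x)$. By Lemma B.1(i), $x$ is not $14$-close to two consecutive pivots. Therefore $t(x,s_i)+t(x,s_{i+1})$ exceeds $\epsilon_{14}$ for $i<g$, and is below $-\epsilon_{14}$ for $i>g$.

*Test $i$* estimates this sum. It answers "above" if the estimate is positive, and "below" otherwise. For $i\ne g$, it errs with probability at most $\theta$ after $O(\epsilon_{14}^{-2}\log\frac1\theta)$ comparisons. We assume nothing about test $g$.

Give each of the indices $0,\dots,m$ weight one, and repeat the following step $n$ times. Choose $i$ such that $\{j\le i\}$ and $\{j\ge i\}$ each carry at least half of the total weight. Run test $i$ with $\theta=0.01$. Halve the weights of $\{j\le i\}$ if it answers "above", and those of $\{j\ge i\}$ otherwise.

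The final total weight is at most $N(3/4)^n$. Let $H$ count the steps with $i=g$, and let $X$ count the errors in the other steps. The final weight of $g$ is at least $2^{-H-X}$. Hence $H+X\ge0.4n$ when $n\ge100\log_2N$. Since $\mathbb E\,2^X\le1.01^n$, we have $\mathbb P(X>0.15n)\le e^{-0.09n}$. For a suitable $n=O(\log\frac N{\delta'})$, it follows that $H\ge n/4$ with probability at least $1-\delta'/2$.

At most four indices were chosen $n/4$ times or more. For each such $i$, run tests $i-1$ and $i+1$ with $\theta=\delta'/16$. Accept $i$ if they answer "above" and "below" respectively, omitting any test outside $\{0,\dots,m\}$. If no test at an index other than $g$ errs, then $g$ is accepted and no index at distance two or more from $g$ is accepted. Return any accepted index, or $0$ if there is none. ∎

**Lemma B.4 (The chain).** Suppose that all measurements and calls of Locate in Step 1 succeed. Then the chain always satisfies the hypotheses of Lemma B.3. At the end, no gap contains three non-pivots that are pairwise not $8$-close.

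*Proof.* When $x$ is inserted, both $t(x,s_i)$ and $t(s_{i+1},x)$ exceed $\epsilon_{12}/2\ge\epsilon_{13}$. This proves the first claim.

When $x$ is processed but not inserted, its true gap $g$ was among those examined. One of the nonnegative margins $t(x,s_g)$ and $t(s_{g+1},x)$ is then at most $\epsilon_{12}$. So $x$ is $12$-close to an endpoint of its current gap, and this endpoint is a real object.

Suppose that three non-pivots, pairwise not $8$-close, lie in one final gap. Pivots are never removed, so the three objects share a gap at all times. The lower endpoint of this gap can only move up, and the upper endpoint can only move down.

In every pass, each of the three objects is $12$-close, when it is processed, to the current lower or upper endpoint. Two of them use the same side. There are six choices of two objects and a side. So one choice, say $x,y$ and a fixed side, occurs in at least $2R$ of the $12R$ passes.

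From $2R$ such passes, select alternately the endpoint close to $x$ and the endpoint close to $y$. The resulting sequence is weakly monotone. It alternates between the set $\mathcal A$ of objects $12$-close to $x$ and the set $\mathcal B$ of objects $12$-close to $y$.

Let $k\le8$ be the least index for which $x,y$ are not $k$-close. Then $(\mathcal A,\mathcal B)$ is a pair of level $k$. The two sets are disjoint, so the sequence is strictly monotone. This contradicts Lemma B.2(iv). ∎

**Lemma B.5 (Resolve).** On a pair of level $k\le8$, Resolve finds all signs correctly with probability at least $1-\delta'$.

*Proof.* Condition on the history before a phase, which fixes $\mu$. Say that $(u,v)$ *covers* $(a,b)$ if $t(a,v)$ and $t(u,b)$ are within $\eta/4$ of $t(u,v)$.

Draw $R$ independent pairs $(a_i,b_i)$ from $\mu$. By Lemma B.2(iii), $(a_i,b_l)$ covers $(a_j,b_j)$ for some $i<j<l$. For each fixed triple of indices, the variables $a_i$, $b_l$ and $(a_j,b_j)$ are independent. Their laws are the two marginals of $\mu$ and $\mu$ itself. A union bound over the triples therefore shows that the expected $\mu$-mass covered by the algorithm's $(u,v)$ is at least $\binom R3^{-1}\ge\kappa$.

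Now fix $(a,b)$ and $(u,v)$. With probability at least $1-\kappa/100$, the three relevant estimates have error at most $\eta/8$. On this event, a covered pair receives a vote. Also, any vote given to $(a,b)$ is correct. Indeed, the true differences are then at most $3\eta/4$, so Lemma B.2(ii) applies, and $\hat t(u,v)$ has the right sign by Lemma B.2(i).

Each vote halves the weight of a pair. Hence $\Psi=\sum_{a,b}2^{-n(a,b)}$ is multiplied, in conditional expectation, by at most $1-\kappa/4$ in each phase. By Markov's inequality,
$$\mathbb P(\text{some pair gets at most }\kappa L/8\text{ votes})\le N^2e^{-\kappa L/4}\,2^{\kappa L/8}\le N^2e^{-\kappa L/8}.$$

The number $X$ of wrong votes for a fixed pair satisfies $\mathbb E\,2^X\le(1+\kappa/100)^L$. Therefore
$$\mathbb P(X\ge\kappa L/16)\le e^{\kappa L/100}\,2^{-\kappa L/16}\le e^{-\kappa L/32}.$$
Outside an event of probability $2N^2e^{-\kappa L/32}\le\delta'$, every pair has a correct majority. ∎

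**Correctness.** The algorithm makes at most $100RN$ measurements and calls of Locate or Resolve. Each fails with conditional probability at most $\delta'$ when its hypotheses hold. Lemma B.4 and the argument below verify these hypotheses as long as all earlier calls have succeeded. It is therefore enough to prove correctness when no call fails.

In Step 2, every object is $7$-close to its center. The centers of a group are pairwise not $8$-close. A group contains at most one pivot, and its non-pivots lie in at most three gaps. By Lemma B.4 it has at most seven centers, so the algorithm does not stop.

In Step 3, a pair of clusters is skipped only if their centers are $2$-close. For a pair that is not skipped, let $x,y$ be the centers and put $r=|\hat t|-\epsilon_2/4$. Then $r>\epsilon_2/2\ge\epsilon_3$ and $r\le|t(x,y)|\le2r$. The chosen index thus satisfies $k\le3$ and
$$\epsilon_k<|t(x,y)|\le2\epsilon_{k-1}\le\epsilon_{k-2}.$$
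Since $k+4\le7$, the clusters form a pair of level $k$, and Lemma B.5 applies.

Set $g(s_i)=i$ for pivots. If $h(x)\ge h(y)+3$, then $g(x)>g(y)$, and so $x\succ y$. Thus all arcs of Step 4 agree with the true ranking, and an order respecting them exists.

Finally, let $t(a,b)>\epsilon$. If $|h(a)-h(b)|\ge3$, there is an arc between $a$ and $b$, and it must be $a\to b$. Otherwise, Lemma B.1(ii) shows that their centers are not $2$-close. Their clusters are therefore distinct and were resolved, which again gives $a\to b$. The output is an $\epsilon$-ranking.

**Complexity.** Steps 1 and 2 use $O(R\,\epsilon_{14}^{-2}N\log\frac N{\delta'})$ comparisons. Each cluster belongs to fewer than $35$ pairs in Step 3, and every call of Resolve has $\eta\ge\epsilon_6$. So Step 3 uses $O(R^3\log R\cdot\epsilon_6^{-2}N\log\frac N{\delta'})$ comparisons. These bounds hold on every run. Since $\log\frac N{\delta'}=O(\log R\cdot\log\frac N\delta)$, the proposition follows. ∎

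## Appendix C: Proof of Proposition 4.2

If (a) holds, a scale exists, and Proposition 4.1 gives (c).

Suppose that (b) fails, so that $\mathbf Z(c,d)\in\overline{\mathcal M}$. If $c>0$, apply Proposition 2.1(i) with any $\epsilon<\min\{c,d\}$. If $c=0$, then $\Delta(u,a;u,b)=0$, and the proposition applies with $v=u$ and any $\epsilon<d$. In both cases we obtain the quadratic bound, so (c) fails.

Suppose that (a) fails. Then, for some $\epsilon>0$, there are quadruples with $t(u,v)\ge0$, $t(b,a)>\epsilon$ and defect tending to zero. By Definition 1.1, their $4\times4$ matrices belong to $\mathcal M$. A convergent subsequence has limit $\mathbf Z(c,d)$ with $c\ge0$ and $d\ge\epsilon$. So (b) fails. ∎

## Appendix D: Proof of Proposition 4.3

Under (3), use the scale (6). Then $R$ depends only on $\Lambda$, and $\epsilon_{14}=\epsilon\Lambda^{-14}$. Proposition 4.1 gives (1).

Conversely, assume (1). Consider a quadruple as in Proposition 2.1, with $\eta\le\frac18$ and $t(u,v)\le\frac18$. Take $\delta=1/N$ with $N$ large and even. Then $C\le2C_0N\epsilon^{-2}\log N\le N^2/32$, and part (ii) gives
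$$16/N\ge N^{-384\,C_0\eta^2/\epsilon^2}.$$
Letting $N\to\infty$, we obtain
$$\epsilon\le\lambda\eta,\qquad\text{where }\lambda=\max\{4,\sqrt{384\,C_0}\}. \tag{8}$$

First take $u=v$, name the objects so that $t(b,a)>0$, and let $\epsilon$ increase to $t(b,a)$. This proves (7) when the maximum there is at most $\frac18$. Otherwise (7) is trivial, because $\lambda\ge4$.

Now take any quadruple with $c=t(u,v)\ge0$, $d=t(b,a)>0$ and defect $\eta$. We may assume that $\eta<d/\lambda^2$, since otherwise $d\le\lambda^2\eta$. Two applications of (7) give $d\le\lambda^2\max\{c,\eta\}$, and likewise $c\le\lambda^2\max\{d,\eta\}$. Consequently,
$$\eta<d/\lambda^2\le c\le\lambda^2d.$$

If $c\le\frac18$, then (8) applies for every $\epsilon<d/\lambda^2$, and gives $d\le\lambda^3\eta$.

If $c>\frac18$, then $d>1/(8\lambda^2)$. The four-point condition holds by Proposition 4.2. Applied at tolerance $1/(8\lambda^2)$, it gives $\eta>\eta_0$ for some $\eta_0>0$ that does not depend on the quadruple. Thus $d\le\frac12\le\eta/(2\eta_0)$.

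Hence (3) holds with $\Lambda=\max\{\lambda^3,1/(2\eta_0)\}$. ∎

## Appendix E: Proof of Proposition 4.4

Put $\alpha=\frac{15}{16}$, $\beta=1-(\frac7{16})^2=\frac{207}{256}$ and $n=\lfloor\frac12(\alpha/\beta)^{k/2}\rfloor$. Take two sets $\mathcal A,\mathcal B$ of $n$ objects each, so that $N=2n$. Give every object $x$ a random set $S_x\subseteq\{1,\dots,k\}$, including each element independently with probability $\frac14$.

Call $(a,b)\in\mathcal A\times\mathcal B$ *isolated* if $S_a\cap S_b=\emptyset$ and there are no $u\in\mathcal A\setminus\{a\}$, $v\in\mathcal B\setminus\{b\}$ with $(S_a\cup S_u)\cap(S_b\cup S_v)=\emptyset$. A pair is isolated with probability at least $\alpha^k-n^2\beta^k\ge\frac34\alpha^k$. Fix sets for which at least $\frac34n^2\alpha^k$ pairs are isolated.

Let $\chi(a,b)=\min(S_a\cap S_b)$, with the value $k+1$ if the intersection is empty. Define $\mathbf T_0$ by zero margins within $\mathcal A$ and within $\mathcal B$, and by
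$$t(a,b)=\frac14+\frac{\chi(a,b)}{4k+4},\qquad a\in\mathcal A,\ b\in\mathcal B.$$
For each isolated pair, obtain $\mathbf T_{ab}$ by changing $t(a,b)$ to $-\frac14$. It has the true ranking $\mathcal A\setminus\{a\}\succ b\succ a\succ\mathcal B\setminus\{b\}$. Let $\mathcal M$ be the smallest model containing all these matrices.

We claim that none of them contains the pattern (4). Suppose that $u,a,v,b$ form it. Margins vanish exactly within a side, so $u,a$ lie on one side and $v,b$ on the other. Thus $c>0$, $u\ne a$ and $v\ne b$. At most one pair is won by the side $\mathcal B$. Hence $u,a\in\mathcal A$, and $(a,b)$ is the modified pair.

It follows that $\chi(a,v)=\chi(u,v)=\chi(u,b)$. If this value is at most $k$, it belongs to $S_a\cap S_b$. If it is $k+1$, then $(S_a\cup S_u)\cap(S_b\cup S_v)=\emptyset$. Both cases contradict isolation, which proves the claim.

All margins are multiples of $1/(4k+4)$, so every nonzero defect is at least this large. Hence (3) holds with $\Lambda=2k+2$.

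Consider a $(\frac18,\frac14)$-PAC algorithm run on $\mathbf T_0$, and an isolated pair $(a,b)$. The algorithm places $a$ above $b$ with probability at least $\frac34$. It does so without comparing them with probability at most $\frac14$, since that event has the same probability under $\mathbf T_{ab}$. So each isolated pair is compared with probability at least $\frac12$, and
$$C(N,\tfrac18,\tfrac14)\ge\tfrac38\,n^2\alpha^k=\Omega\big(N(\alpha^3/\beta)^{k/2}\big).$$
Finally, $\alpha^3/\beta=\frac{3375}{3312}>1$ and $\log N=O(k)$. ∎

## Appendix F: Proof of Proposition 4.5

**Part (i).** We first make the column condition stable for each fixed size.

**Lemma F.1.** Assume the column condition. For every $n$ and $\alpha>0$, there is $\gamma_n(\alpha)\in(0,\alpha]$ with the following property. For each $\mathbf y\in[-\frac12,\frac12]^n$, some order of $1,\dots,n$ is an $\alpha$-ranking of these objects in every instance of $\mathcal M$ of size $n+1$ with $\max_{i\le n}|t(i,n+1)-y_i|\le\gamma_n(\alpha)$.

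*Proof.* Otherwise there are vectors $\mathbf y_m$ for which the property fails with radii $r_m\to0$. We may assume that $\mathbf y_m\to\mathbf y$. Let $\pi$ be a common true ranking for the column $(\mathbf y,0)$, chosen arbitrarily if no instance has that column.

For each $m$, some instance within radius $r_m$ of $\mathbf y_m$ has a pair with margin above $\alpha$ that $\pi$ reverses. A limit point of these instances lies in $\overline{\mathcal M}$ and has last column $(\mathbf y,0)$. But $\pi$ is not a true ranking of it, a contradiction. ∎

Applying the lemma to the triples $(a,b,u)$ and $(b,a,u)$ with the vector $(y,y)$ gives
$$|t(a,u)-y|\le\gamma_2(\alpha)\ \text{ and }\ |t(b,u)-y|\le\gamma_2(\alpha)\quad\Longrightarrow\quad|t(a,b)|\le\alpha. \tag{9}$$

Set $\alpha_1=\gamma_2(\epsilon)$, $\alpha_2=\gamma_2(\alpha_1)$, $\alpha_3=\gamma_2(\alpha_2)$ and $J=\lceil2/\alpha_3\rceil$. Estimate every $t(i,N)$ to accuracy
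$$\min\{\alpha_3/4,\ \gamma_1(\alpha_2),\dots,\gamma_J(\alpha_2)\}.$$
This accuracy does not depend on $N$. So $O_\epsilon(N\log\frac N\delta)$ comparisons achieve it for all $i$ with probability at least $1-\delta$.

Divide $[-\frac12,\frac12]$ into $J$ equal intervals, and bin the objects by their estimates. Choose one representative from each nonempty bin. Lemma F.1, applied to their estimates, gives an $\alpha_2$-ranking of the representatives. Output the bins in this order, with an arbitrary order inside each bin.

To check the output, let $t(a,b)>\epsilon$, and let $a',b'$ be the representatives of $a,b$. We have $|t(a,N)-t(a',N)|\le\alpha_3$, so (9) gives $|t(a,a')|\le\alpha_2$. The same holds for $b,b'$. Two cases can now be excluded.

- If $|t(a',b')|\le\alpha_2$, two applications of (9) with $y=0$ give $|t(a,b')|\le\alpha_1$ and then $|t(a,b)|\le\epsilon$. This is false.
- If $t(a',b')<-\alpha_2$, the ordered pairs $(a,b)$ and $(a',b')$ have no common $\alpha_2$-ranking. Their margins against object $N$ differ by at most $\gamma_2(\alpha_2)$, which contradicts Lemma F.1.

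Hence $t(a',b')>\alpha_2$, and $a$ is placed above $b$. This proves (i).

For the remaining parts we simulate an arbitrary design by a star.

**Lemma F.2.** Let $N'\ge N$, and suppose that $C'=C_1(N',\epsilon,\delta)\le N'^2/(4N^2)$. Then some star algorithm on $N$ objects returns an $\epsilon$-ranking with probability at least $1-4\delta$, using at most $4NC'/N'$ comparisons.

*Proof.* Place the $N$ objects at uniformly random distinct positions among $N'$, and call these positions special. Fill the other positions with copies of object $N$. Independently, draw the design of a PAC algorithm for size $N'$ with at most $C'$ comparisons.

The design compares two special positions with probability at most $C'N^2/N'^2\le\frac14$. The mean number of comparisons involving a special position is at most $2NC'/N'$. So, with probability at least $\frac14$, no two special positions are compared and at most $4NC'/N'$ comparisons involve one.

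This event depends only on the placement and the design. Sample them conditionally on it. Every requested answer is then either a fair coin or a comparison with object $N$. Return the order induced on the special positions. Conditioning multiplies the error probability by at most four. ∎

**Part (ii).** Suppose that the instances of $\overline{\mathcal M}$ of some size $n$ with some last column $\mathbf y$ have no common true ranking. Then the union of their relations $\{(i,j):t(i,j)>0\}$ contains a directed cycle of length at most $n$. For each arc of the cycle, choose one of these instances in which its margin is positive. Let $\epsilon$ be smaller than all these margins.

A star algorithm has the same output law on all the chosen instances, and every order reverses some arc of the cycle. So the algorithm errs with probability at least $1/n$ on one of them. By Lemmas A.1 and F.2,
$$C_1(N',\epsilon,\delta)>\frac{N'^2}{4n^2}\qquad\text{for all }N'\ge n\text{ and }\delta<\frac1{4n}.$$

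**Part (iii).** Assume that $C_1$ satisfies (1) with $C_0\ge1$. Take $N'=\lceil64\,C_0^2N^4\epsilon^{-4}\delta^{-1}\rceil$. Since $\log x\le\sqrt x$,
$$C_1(N',\epsilon,\delta/4)\le C_0\frac{N'}{\epsilon^2}\log\frac{4N'}\delta\le\frac{N'^2}{4N^2}.$$
Lemma F.2 gives an $(\epsilon,\delta)$-PAC star algorithm whose number of comparisons is at most
$$4C_0\frac N{\epsilon^2}\log\frac{4N'}\delta=O\Big(\frac N{\epsilon^2}\log\frac N{\epsilon\delta}\Big).\qquad∎$$
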